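# Exponential lower bounds for totally dual integral linear complementarity problems with column sufficient matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sumita, Kakimura and Makino defined total dual integrality for the linear complementarity problem (LCP), and proved that it implies integrality for column sufficient and for rank-symmetric matrices. We study how large a totally dual integral LCP with integral data must be if an integral affine map sends its solution set onto a given polytope. With a column sufficient matrix, order $2^d$ suffices for every 0/1 polytope in $\mathbb{R}^d$. We show that order $2^{\Omega(d)}$ is necessary for an explicit family of 0/1 polytopes, although they are projections of totally dual integral linear systems of size $O(d)$. The proof rests on a structure theorem: for a column sufficient matrix, total dual integrality forces the inequalities tight at each vertex of the solution set to form a unimodular system on its affine hull. The assumption on the matrix cannot be dropped. The same polytopes need only order $O(d^2)$ with a symmetric matrix, and $O(d)$ with a $P_0$-matrix.

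## 1 Introduction

For $M\in\mathbb{Z}^{m\times m}$ and $q\in\mathbb{Z}^m$, the *linear complementarity problem* LCP$(M,q)$ of *order* $m$ asks for a point of
$$\mathrm{SOL}(M,q)=\{z\mid z\ge0,\ Mz+q\ge0,\ z^\top(Mz+q)=0\}.$$
Chandrasekaran, Kabadi and Sridhar [3] and Cunningham and Geelen [5] related integral solutions to principal unimodularity of $M$. Sumita, Kakimura and Makino [17] introduced a condition on a single instance, called *total dual integrality* (TDI). They proved that if $M$ is column sufficient or rank-symmetric, then a TDI instance has an integral solution for every basis that admits a solution. Dubey and Neogy [6] later applied total dual integrality to the LCP with a hidden K-matrix.

For linear systems, the corresponding theorem has a converse: every integral polyhedron is defined by a TDI system with integral data, by a theorem of Giles and Pulleyblank [11]. In this paper, we examine how much of this converse survives for the LCP. We allow auxiliary variables, and call LCP$(M,q)$ a *formulation* of a polytope $P$ if an affine map with integral coefficients sends $\mathrm{SOL}(M,q)$ onto $P$. The map is required to be integral so that integrality passes from the LCP to $P$. Every 0/1 polytope in $\mathbb{R}^d$ has a TDI formulation of order at most $2^d$ with a column sufficient matrix, obtained by listing the vertices.

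Our main result is that this bound is optimal up to the constant in the exponent, even for polytopes whose integrality has a linear-size proof by ordinary total dual integrality. For a bipartite graph $G$ with $d$ edges, let $\Pi(G)\subseteq\mathbb{R}^d$ be the convex hull of the origin and the incidence vectors of the perfect matchings. With two auxiliary variables, $\Pi(G)$ is described by a TDI linear system with $O(d)$ nonzero coefficients. If $G$ is a sufficiently good expander of fixed degree, we show that every TDI formulation of $\Pi(G)$ with a column sufficient matrix has order $2^{\Omega(d)}$. The constant that we obtain is very small. For $G=K_{n,n}$ we prove the lower bound $2^{n/3}/(6n^{7/3})$ and the upper bound $O(n2^n)$.

The two matrix classes treated in parallel in [17] behave very differently here. We construct a TDI formulation of $\Pi(G)$ of order $O(d^2)$ whose matrix is symmetric, and hence rank-symmetric.

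The lower bound has two ingredients. The first is a necessary condition for total dual integrality. For a column sufficient matrix, *every* basis among the inequalities tight at a vertex of the solution set must be a lattice basis, relative to the affine hull of that set. The second is a counting argument which shows that no small polyhedron with this property is mapped integrally onto $\Pi(G)$.

Let us compare this with known lower bounds. For a column sufficient matrix, the solution set is a polyhedron with at most $m$ facets. Thus lower bounds on extension complexity, such as those in [9, 16], apply to our formulations. They give nothing for $\Pi(G)$, which has at most $d+1$ facets. Kaibel and Walter [14] obtained exponential bounds under a different local restriction, namely that the extension is a simple polytope.

The closest work known to us is by Fiorini and Pashkovich [10]. They proved that uncapacitated flow formulations of the perfect matching polytope of $K_{n,n}$ have size $\Omega(2^n/\sqrt n)$. They asked for bounds for capacitated flows, and for explicit bounds of the form $2^{\Omega(d)}$ rather than $2^{\Omega(\sqrt d)}$. Our theorem gives a $2^{\Omega(d)}$ bound for all totally unimodular systems, including capacitated flows, provided that the data and the projection are integral. The bound in [10] allows real projections, which we do not treat.

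Section 2 collects definitions and known results. Section 3 proves the structure theorem, and Section 4 proves the lower bounds. Section 5 gives the small formulations for linear systems and for other matrix classes.

## 2 Preliminaries

We write $[m]=\{1,\dots,m\}$, and $\|A\|$ for the spectral norm of a matrix $A$. The submatrix with rows $S$ and columns $T$ is $A_{ST}$.

### 2.1 Totally unimodular matrices and permanents

**Lemma 2.1** ([1, 12]). *Let $A$ be totally unimodular and let $b$ be integral.*

(a) *If $Ay=b$, $y\ge0$ has a solution, then it has an integral solution.*

(b) *If $y\ge0$ is integral and $Ay=kb$ for a positive integer $k$, then $y=y^1+\dots+y^k$ for integral vectors $y^c\ge0$ with $Ay^c=b$.*

**Theorem 2.2** ([2], [7, 8]). *Let $H$ be an $n\times n$ 0/1 matrix with positive row sums $s_1,\dots,s_n$.*

(a) $\operatorname{per}H\le\prod_i(s_i!)^{1/s_i}$.

(b) *If all row and column sums equal $D$, then $\operatorname{per}H\ge n!\,(D/n)^n\ge(D/e)^n$.*

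We also use the estimates $(s/e)^s\le s!\le es(s/e)^s$ for $s\ge1$.

### 2.2 Linear complementarity problems

Throughout, $M$ and $q$ are integral. The matrix $M$ is *column sufficient* if there is no vector $\xi$ such that $\xi_i(M\xi)_i\le0$ for all $i$, with strict inequality for some $i$. It is *sufficient* if both $M$ and $M^\top$ are column sufficient. Positive semidefinite matrices, including skew-symmetric ones, are sufficient. A matrix is column sufficient if and only if $\mathrm{SOL}(M,q)$ is convex for every real $q$ [4].

The matrix $M$ is *rank-symmetric* if $M_{ST}$ and $M_{TS}$ have equal rank for all $S,T$. It is *principally unimodular* if all principal minors are $0$ or $\pm1$, and it is a *$P_0$-matrix* if they are all nonnegative.

Given $r\in\mathbb{R}^m$, we call $(z,y)$ a *solution pair for $r$* if $z$, $Mz+q$, $y$ and $r-M^\top y$ are nonnegative and, for some $B\subseteq[m]$,
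$$(Mz+q)_B=(r-M^\top y)_B=0,\qquad z_{[m]\setminus B}=y_{[m]\setminus B}=0. \tag{1}$$
Following [17], LCP$(M,q)$ is *totally dual integral* if every integral $r$ that has a solution pair has one in which $y$ is integral. A solution $z$ is *basic* if $(Mz+q)_B=0$ and $z_{[m]\setminus B}=0$ for some $B$ with $M_{BB}$ nonsingular.

**Theorem 2.3** ([17, Corollary 4.3, Theorems 5.5 and 5.11, Lemma 3.2]).

(a) *All basic solutions of a TDI instance are integral.*

(b) *If $M$ is principally unimodular, and is sufficient or rank-symmetric, then* LCP$(M,q)$ *is TDI.*

(c) *$(z,y)$ is a solution pair for $r$ if and only if $z$ is optimal for $\min\{r^\top z\mid Mz+q\ge0,\ z\ge0\}$, $y$ is optimal for $\min\{q^\top y\mid M^\top y\le r,\ y\ge0\}$, and $z^\top(Mz+q)=y^\top(r-M^\top y)=0$.*

**Definition 2.4.** LCP$(M,q)$ is a *formulation* of $P\subseteq\mathbb{R}^d$ if $\pi(\mathrm{SOL}(M,q))=P$ for some affine map $\pi$ with integral coefficients.

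**Proposition 2.5.** *Let $A$ be a totally unimodular $m_1\times m_2$ matrix, and let $b$ be integral. Every image of $X=\{x\ge0\mid Ax+b\ge0\}$ under an integral affine map has a TDI formulation of order $m_1+m_2$ with a skew-symmetric matrix.*

*Proof.* Take
$$M=\begin{bmatrix}O&-A^\top\\A&O\end{bmatrix},\qquad q=\begin{bmatrix}0\\b\end{bmatrix}.$$
Every solution $(x,u)$ has $x\in X$, and $(x,0)$ is a solution for every $x\in X$. Since $M$ is totally unimodular, Theorem 2.3 (b) applies. □

An integral polytope with $\nu$ vertices is an integral affine image of $\{x\in\mathbb{R}^{\nu-1}\mid x\ge0,\ \sum_i x_i\le1\}$. It therefore has such a formulation of order $\nu$. For a 0/1 polytope in $\mathbb{R}^d$, this order is at most $2^d$.

## 3 Solution sets of totally dual integral instances

It is convenient to treat the $2m$ inequalities of an LCP alike. Let $C=\{1,\dots,m,\bar1,\dots,\bar m\}$, with $\bar{\bar f}=f$. Define $\ell_f(z)=a_f^\top z+b_f$ for $f\in C$ by
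$$\ell_i(z)=z_i,\qquad \ell_{\bar i}(z)=(Mz+q)_i\qquad(i\in[m]).$$
Column sufficiency says that no vector $\xi$ satisfies
$$(a_f^\top\xi)(a_{\bar f}^\top\xi)\le0\ \text{ for all }f\in C,\text{ with strict inequality for some }f. \tag{2}$$

A *transversal* is a subset of $C$ containing exactly one member of each pair $\{f,\bar f\}$. A transversal $N$ is a *cobasis* if the vectors $a_f$ $(f\in N)$ are linearly independent. It is *active* if some solution $z$ has $\ell_f(z)=0$ for all $f\in N$.

By (1), a solution pair for $r$ expresses $r=M^\top y+(r-M^\top y)$ as a nonnegative combination of the $a_f$ over an active transversal, and conversely. Hence total dual integrality means the following.

> If an integral vector is a nonnegative combination of the $a_f$ over an active transversal, then it is a nonnegative integral combination of the $a_f$ over some active transversal.

Let $M$ be column sufficient, and suppose that $Q=\mathrm{SOL}(M,q)$ is nonempty. Let $C_0$ be the set of those $f$ for which $\ell_f$ vanishes on $Q$, and let $C_+=C\setminus C_0$. By convexity, some $z^\circ\in Q$ has $\ell_f(z^\circ)>0$ for all $f\in C_+$. Consequently $C_0$ meets every pair, $|C_+|\le m$, and
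$$Q=\{z\mid \ell_f(z)=0\ (f\in C_0),\ \ \ell_f(z)\ge0\ (f\in C_+)\}.$$
The linear space parallel to the affine hull of $Q$ is $L=\{\xi\mid a_f^\top\xi=0\ (f\in C_0)\}$.

Let $\Lambda^*$ be the lattice of linear forms on $L$ that take integer values on $L\cap\mathbb{Z}^m$. We write $\alpha_f\in\Lambda^*$ for the restriction of $\xi\mapsto a_f^\top\xi$ to $L$. For a vertex $v$ of $Q$, put
$$T(v)=\{f\in C_+\mid \ell_f(v)=0\}.$$
The forms $\alpha_f$ $(f\in T(v))$ span the dual space $L^*$.

**Theorem 3.1.** *Let $M$ be column sufficient, let* LCP$(M,q)$ *be TDI, and let $v$ be a vertex of $Q$. Then $v$ is integral. Moreover, if $Z\subseteq T(v)$ and $(\alpha_f)_{f\in Z}$ is a basis of $L^*$, then it is a basis of the lattice $\Lambda^*$.*

We first need a lemma. It is a variant of a known property of column sufficient matrices (see [18] and [17, Lemma 5.2]).

**Lemma 3.2.** *Let $M$ be column sufficient. If $X\subseteq C$ meets every pair and the vectors $a_f$ $(f\in X)$ span $\mathbb{R}^m$, then $X$ contains a cobasis.*

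*Proof.* Suppose that $f,\bar f\in X$. It suffices to show that one of them can be deleted without reducing the span. Otherwise, there is a vector $\xi$ with $a_f^\top\xi=1$ and $a_g^\top\xi=0$ for $g\in X\setminus\{f\}$. Likewise, there is $\xi'$ with $a_{\bar f}^\top\xi'=1$ and $a_g^\top\xi'=0$ for $g\in X\setminus\{\bar f\}$. Then $\xi-\xi'$ satisfies (2), a contradiction. □

The idea of the next proof is to put large multipliers on constraints that vanish on $Q$. This does not change the linear form induced on $L$, but it forces every dual solution to use the prescribed set $Z$.

*Proof of Theorem 3.1.* Fix $Z$ as in the statement, and let $s=|Z|$. By Lemma 3.2, $Z\cup C_0$ contains a cobasis $N$. The vectors indexed by $C_0$ span a space of codimension $s$, so $Z\subseteq N$. All constraints in $N$ are tight at $v$. Hence $N$ is active and $v$ is a basic solution, which is integral by Theorem 2.3 (a).

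Let $N_+=\{f\in N\mid\bar f\in C_+\}$. This set is disjoint from $Z$. Enumerate $N=\{f_1,\dots,f_m\}$ so that the elements of $Z$ come first and those of $N_+$ come last.

Take any $\gamma\in\Lambda^*$. Since $L\cap\mathbb{Z}^m$ is a direct summand of $\mathbb{Z}^m$, there is $r^0\in\mathbb{Z}^m$ that induces $\gamma$ on $L$. Write $r^0=\sum_{f\in N}\mu_f^0a_f$. Then $\gamma=\sum_{f\in Z}\mu^0_f\alpha_f$, and we must show that these $s$ coefficients are integers.

For a positive integer $t$, define the integral vector
$$r(t)=\sum_{f\in N}\mu_f(t)a_f,\qquad \mu_{f_i}(t)=\mu^0_{f_i}+t^i.$$
For each $\xi\ne0$, the polynomial $\xi^\top r(t)$ is nonconstant. Thus, for large $t$, the vector $r(t)$ lies in no proper subspace spanned by some of the $a_f$ $(f\in C)$. Also, all $\mu_f(t)$ are positive for large $t$. Total dual integrality then gives an active transversal $N'$ and nonnegative integers $\mu'_f(t)$ with
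$$r(t)=\sum_{f\in N'}\mu'_f(t)a_f. \tag{3}$$
By the choice of $t$, the set $N'$ is a cobasis and all $\mu'_f(t)$ are positive. We fix an $N'$ that occurs for infinitely many $t$, and consider only these $t$.

Let $z'\in Q$ be a solution at which $N'$ is tight. Since $z^\circ-z'\in L$, we have
$$\sum_{f\in N'}\mu'_f(t)\ell_f(z^\circ)=r(t)^\top(z^\circ-z')=\sum_{f\in Z}\mu_f(t)\,\alpha_f(z^\circ-z')=O(t^s).$$
All terms on the left are nonnegative. It follows that
$$\mu'_f(t)=O(t^s)\qquad(f\in N'\cap C_+). \tag{4}$$

We claim that $N_+\subseteq N'$. Suppose not, let $J=N\setminus N'$, and let $f=f_p$ be the last element of $J$. Then $f\in N_+$, so $p>s$ and $\bar f\in N'\cap C_+$.

For $g\in J$, let $\xi^g$ satisfy $a_{\bar g}^\top\xi^g=1$ and be orthogonal to the other vectors indexed by $N'$. Put $W_{g'g}=a_{g'}^\top\xi^g$ for $g',g\in J$. Evaluating $r(t)^\top\xi^g$ in two ways gives
$$\mu'_{\bar g}(t)=\sum_{g'\in J}\mu_{g'}(t)W_{g'g}=W_{fg}\,t^p+O(t^{p-1})\qquad(g\in J). \tag{5}$$
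Hence $W_{fg}\ge0$ for all $g\in J$, and $W_{ff}=0$ by (4). Since $\mu'_{\bar f}(t)>0$, the first equality in (5) shows that $W_{gf}>0$ for some $g\in J\setminus\{f\}$.

Consider $\xi=\theta\xi^f-\xi^g$ for a large $\theta>0$. It satisfies
$$a_{\bar f}^\top\xi=\theta,\qquad a_f^\top\xi=-W_{fg}\le0,\qquad a_{\bar g}^\top\xi=-1,\qquad a_g^\top\xi=\theta W_{gf}-W_{gg}>0.$$
In every other pair, the vector indexed by $N'$ is orthogonal to $\xi$. So $\xi$ satisfies (2), and this contradiction proves the claim.

If $g\in C_+\setminus Z$, then $g\notin N$, so $\bar g\in N_+\subseteq N'$ and $g\notin N'$. Therefore $N'\cap C_+\subseteq Z$. Restricting (3) to $L$ now yields
$$\sum_{f\in Z}\mu_f(t)\alpha_f=\sum_{f\in N'\cap Z}\mu'_f(t)\alpha_f.$$
By linear independence, $\mu_f(t)$ is an integer for each $f\in Z$, and so is $\mu_f^0$. □

**Corollary 3.3.** *Under the assumptions of Theorem 3.1, there is a basis of $\Lambda^*$ in which the matrix with columns $\alpha_f$ $(f\in T(v))$ is totally unimodular.*

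*Proof.* Use one of the bases $Z$. The matrix then contains an identity matrix of full size, and each nonsingular submatrix of full size has determinant $\pm1$. Every minor equals a minor of full size up to sign. □

**Remark 3.4.** The direct analogue of the Giles–Pulleyblank theorem already fails in the plane. Consider the triangle with vertices $(0,0)$, $(1,0)$, $(1,2)$. Its edges at the origin are given by the primitive forms $x_2$ and $2x_1-x_2$, which are not a lattice basis. Hence no TDI instance with a column sufficient matrix has a solution set that is lattice-isomorphic to this triangle.

## 4 Lower bounds for column sufficient matrices

Let $G$ be a simple bipartite graph that has a perfect matching. Denote its sides by $U$ and $U'$, where $|U|=|U'|=n$, and its edge set by $E$. We call the elements of $U$ *rows*. A perfect matching is regarded as a bijection $\sigma:U\to U'$, with incidence vector $\chi^\sigma\in\mathbb{R}^E$. Thus
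$$\Pi(G)=\operatorname{conv}\bigl(\{0\}\cup\{\chi^\sigma\mid\sigma\text{ is a perfect matching of }G\}\bigr).$$
Let $H$ be the $U\times U'$ adjacency matrix. If $G$ is $D$-regular, then $\lambda(G)=\|H-(D/n)\mathbf{1}\mathbf{1}^\top\|$ is the second largest singular value of $H$.

**Theorem 4.1.** *Let $G$ be $D$-regular, with $n\ge2^{36}$, $D\ge2^{25}$ and $\lambda(G)\le2^{-33}D$. Every TDI formulation of $\Pi(G)$ with a column sufficient matrix has order at least $2^{cn}$, where $c=2^{-37}$.*

**Theorem 4.2.** *For $n\ge5$, the minimum order of a TDI formulation of $\Pi(K_{n,n})$ with a column sufficient matrix is at least $2^{n/3}/(6n^{7/3})$, and is $O(n2^n)$.*

For each prime $p\equiv1\pmod4$, Lubotzky, Phillips and Sarnak [15] constructed infinitely many $(p+1)$-regular bipartite graphs with $\lambda(G)\le2\sqrt p$. Fix such a prime $p>2^{68}$. Since $d=|E|=(p+1)n$, Theorem 4.1 and Proposition 2.5 give the following.

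**Corollary 4.3.** *There is an explicit infinite family of 0/1 polytopes $\Pi(G)\subseteq\mathbb{R}^d$ for which the minimum order of a TDI formulation with a column sufficient matrix is $2^{\Theta(d)}$.*

By Proposition 2.5, the same lower bounds hold for the number of rows plus columns of a totally unimodular system with integral right-hand side that is mapped onto $\Pi(G)$ by an integral affine map.

### 4.1 Labels of perfect matchings

Suppose that a label $\varphi(\sigma,i)$ is assigned to each perfect matching $\sigma$ and row $i$. For $I\subseteq U$, we write $\sigma\equiv_I\sigma'$ if $\sigma(i)=\sigma'(i)$ and $\varphi(\sigma,i)=\varphi(\sigma',i)$ for all $i\in I$. The next lemma contains everything that we use about the formulation.

**Lemma 4.4.** *Suppose that $\Pi(G)$ has a TDI formulation of order $m$ with a column sufficient matrix. Then there is a labeling $\varphi$ with at most $m$ labels that has the following property.*

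*Let $S\subseteq U$ and $S'\subseteq U'$ satisfy $|S|-|S'|=k\ge1$. Let $i_0,\dots,i_k\in S$ be distinct, put $I_a=\{i_b\mid b\ne a\}$, and let $\sigma$ be a perfect matching. Then there are at most two indices $a$ for which some perfect matching $\sigma_a$ satisfies*
$$\sigma_a\equiv_{I_a}\sigma\qquad\text{and}\qquad\sigma_a(S\setminus I_a)=S'. \tag{6}$$

*Proof.* We use the notation of Section 3, and let $\pi(Q)=\Pi(G)$. The preimage in $Q$ of a vertex of $\Pi(G)$ is a nonempty face, and $Q$ is pointed. Hence $Q$ has vertices $v$ and $v_\sigma$ with $\pi(v)=0$ and $\pi(v_\sigma)=\chi^\sigma$. They are integral by Theorem 3.1. Put $T=T(v)$ and $\xi_\sigma=v_\sigma-v$. Then $|T|\le m$, and $\alpha_f(\xi_\sigma)=\ell_f(v_\sigma)$ is a nonnegative integer for each $f\in T$.

For $ij\in E$, define $\pi_{ij}\in\Lambda^*$ by $\pi_{ij}(\xi)=\pi(v+\xi)_{ij}$. If $\xi\in L$ and $\alpha_f(\xi)\ge0$ for all $f\in T$, then $v+\epsilon\xi\in Q$ for small $\epsilon>0$, and so $\pi_{ij}(\xi)\ge0$. By Farkas' lemma, Corollary 3.3 and Lemma 2.1 (a), there are nonnegative integers $y_{ij,f}$ with $\pi_{ij}=\sum_{f\in T}y_{ij,f}\alpha_f$. In particular,
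$$\sum_{f\in T}y_{ij,f}\,\alpha_f(\xi_\sigma)=\chi^\sigma_{ij}. \tag{7}$$
If $j\ne\sigma(i)$, every term in (7) is zero. If $j=\sigma(i)$, exactly one term is nonzero, and both of its factors equal one. We define $\varphi(\sigma,i)$ to be the index $f$ of this term.

Now let $S,S',i_0,\dots,i_k$ and $\sigma$ be as in the statement. At any point of $\Pi(G)$, the sum of the coordinates over the edges incident to a node is the same for all nodes. Since $Q-v$ spans $L$, the corresponding sum of the forms $\pi_{ij}$ is a form $h\in\Lambda^*$ that does not depend on the node. It takes the value one at $\xi_{\sigma'}$ for every perfect matching $\sigma'$.

Put $\varepsilon_{ij}=\mathbf{1}[i\in S]-\mathbf{1}[j\in S']$. Adding over the nodes of $S$ and subtracting over those of $S'$, we obtain
$$\sum_{ij\in E}\sum_{f\in T}y_{ij,f}\,\varepsilon_{ij}\alpha_f=kh.$$
The matrix with columns $\varepsilon_{ij}\alpha_f$ is totally unimodular in the basis of Corollary 3.3. By Lemma 2.1 (b), $y=y^1+\dots+y^k$ for nonnegative integral vectors $y^c$ with
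$$\sum_{ij\in E}\sum_{f\in T}y^c_{ij,f}\,\varepsilon_{ij}\alpha_f=h\qquad(c\in[k]). \tag{8}$$

For $b=0,\dots,k$, let $\eta^c_b$ be the entry of $y^c$ indexed by the edge $i_b\sigma(i_b)$ and the label $\varphi(\sigma,i_b)$. The same entry of $y$ is one, so $\sum_c\eta_b^c=1$. There are $k+1$ values of $b$ and $k$ values of $c$. Hence $\eta^c_{b'}=\eta^c_{b''}=1$ for some $c$ and some $b'\ne b''$.

Suppose that $\sigma_a$ satisfies (6), and evaluate (8) at $\xi_{\sigma_a}$ for this $c$. Since $0\le y^c\le y$, (7) shows that only the terms with $j=\sigma_a(i)$ and $f=\varphi(\sigma_a,i)$ can be nonzero. By (6), $\varepsilon_{i\sigma_a(i)}$ equals one for $i\in I_a$ and zero for all other rows. On $I_a$, the edges and labels of $\sigma_a$ are those of $\sigma$. Therefore $\sum_{b\ne a}\eta_b^c=1$, which forces $a\in\{b',b''\}$. □

### 4.2 Proof of Theorem 4.1

Consider a formulation of order $m$, and take $\varphi$ from Lemma 4.4. Set
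$$k+1=2^{18},\qquad\delta=2^{-14},\qquad \rho=\lfloor n/(k+1)\rfloor,\qquad\Delta=D\rho/n.$$
The assumptions on $n$, $D$ and $\lambda(G)$ give
$$\rho\ge k+1,\qquad \rho-1\ge2^{-19}n,\qquad\lambda(G)\le\delta\Delta,\qquad(eD)^{n/D}\le2^\rho. \tag{9}$$

For disjoint sets $I,R\subseteq U$ with $|I|=k$ and $|R|=\rho$, define
$$F(\sigma;I,R)=\{\sigma'\mid\sigma'\equiv_I\sigma,\ \ \sigma'(i)=\sigma(i)\text{ for all }i\notin R\}.$$
For fixed $I$ and $R$, these *classes* partition the perfect matchings. If $\sigma'\in F(\sigma;I,R)$, then $\sigma^{-1}\sigma'$ permutes $R$ and fixes all other rows. We say that $i,i'\in R$ are *linked* for $(\sigma;I,R)$ if they lie on a common cycle of $\sigma^{-1}\sigma'$ for some $\sigma'\in F(\sigma;I,R)$. Each row of $R$ is linked to itself.

We show that few pairs are linked, and deduce that many matchings lie in small classes.

**Claim 4.5.** *There are $I$ and $R$ such that, for at least half of the perfect matchings $\sigma$, at most $\delta\rho^2/2$ ordered pairs are linked for $(\sigma;I,R)$.*

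*Proof.* Choose distinct rows $o,i_0,\dots,i_k$ and sets $R_0,\dots,R_k$ of size $\rho$ such that $i_a\in R_a$ and $R_a\cap R_b=\{o\}$ for $a\ne b$. This is possible because $(k+1)(\rho-1)+1\le n$. Put $I_a=\{i_b\mid b\ne a\}$. Fix $\sigma$, and let $A$ be the set of indices $a$ for which $i_a$ and $o$ are linked for $(\sigma;I_a,R_a)$. We first show that $|A|\le2$.

For $a\in A$, let $\sigma_a\in F(\sigma;I_a,R_a)$ be a matching that links these two rows, and put $\tau_a=\sigma^{-1}\sigma_a$. Follow $\tau_a$ from $i_a$ until it first reaches $o$, and let $P_a\subseteq R_a\setminus\{i_a,o\}$ be the set of intermediate rows. Define
$$P=\bigcup_{a\in A}P_a,\qquad S=P\cup\{i_0,\dots,i_k\},\qquad S'=\sigma(P\cup\{o\}).$$
Then $|S|-|S'|=k$. The permutation $\tau_a$ maps $P_a\cup\{i_a\}$ onto $P_a\cup\{o\}$, and fixes every row of $P\setminus P_a$. Hence $\sigma_a(S\setminus I_a)=\sigma_a(P\cup\{i_a\})=S'$. Thus (6) holds for every $a\in A$, and Lemma 4.4 gives $|A|\le2$.

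Now choose $\sigma$ uniformly, and independently apply a uniformly random permutation of $U$ to the chosen rows and sets. By symmetry, $0\in A$ with probability at most $2/(k+1)$. Given $I_0$ and $R_0$, the pair $(i_0,o)$ is a uniformly random pair of distinct rows of $R_0$. So for some $I$ and $R$, the expected number of linked ordered pairs, including the diagonal ones, is at most
$$\rho+\frac{2\rho^2}{k+1}\le\frac{3\rho^2}{k+1}\le\frac{\delta\rho^2}{4}.$$
Markov's inequality completes the proof. □

Fix these $I$ and $R$, and call $\sigma$ *sparse* if it satisfies the bound in Claim 4.5. The next proof uses the standard spectral estimate for walks confined to a small set (see, e.g., [13]).

**Claim 4.6.** *If $\sigma$ is sparse, then $|F(\sigma;I,R)|\le(4\sqrt\delta\,\Delta)^\rho$.*

*Proof.* Define a $U\times U$ matrix $K$ by $K_{ii'}=H_{i\sigma(i')}$. For any perfect matching $\sigma'$, each cycle of $\sigma^{-1}\sigma'$ is a closed walk in the digraph with adjacency matrix $K$. This includes the fixed points, since $K_{ii}=1$.

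For $X\subseteq U$ we have $\|K_{XX}\|\le D|X|/n+\lambda(G)$. The number of closed walks of length $l$ inside $X$ from a given row is a diagonal entry of $(K_{XX})^l$. It is therefore at most $(D|X|/n+\lambda(G))^l$.

Call a row of $R$ *light* if it is linked to at most $\delta\rho$ rows. At least $\rho/2$ rows are light. If $\sigma'\in F(\sigma;I,R)$, then the cycle of $\sigma^{-1}\sigma'$ through $i\in R$ contains only rows linked to $i$. By (9), there are at most $(2\delta\Delta)^l$ possible cycles of length $l$ through a given light row, and at most $(2\Delta)^l$ through any given row of $R$.

Order $R$ with the light rows first. List the cycles of $\sigma^{-1}\sigma'$ on $R$, starting each one at the first row not yet used. There are fewer than $2^\rho$ possible sequences of cycle lengths. Fix one of them. Every cycle that starts when fewer than $\rho/2$ rows have been used starts at a light row, and these cycles have total length at least $\rho/2$. Hence at most $(2\Delta)^\rho\delta^{\rho/2}$ matchings $\sigma'$ give this sequence. The claim follows. □

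We now count the classes. Let $Y$ be the number of distinct restrictions of perfect matchings to $U\setminus R$. There are at most $m^kY$ classes. If the rows of $H$ indexed by $R$ are replaced with all-one rows, the resulting matrix has permanent at least $\rho!\,Y$. By Theorem 2.2 (a) and (9),
$$Y\le(D!)^{(n-\rho)/D}\,\frac{(n!)^{\rho/n}}{\rho!}\le\Bigl(\frac De\Bigr)^{n-\rho}(eD)^{n/D}\Bigl(\frac{en}{\rho}\Bigr)^\rho\le\Bigl(\frac De\Bigr)^n\Bigl(\frac{2e^2}{\Delta}\Bigr)^\rho.$$

By Theorem 2.2 (b) and Claim 4.5, there are at least $\frac12(D/e)^n$ sparse matchings. Each lies in a class whose size is bounded by Claim 4.6. Therefore
$$\frac12\le m^k\bigl(8e^2\sqrt\delta\bigr)^\rho\le m^k2^{-\rho}.$$
We conclude that $m\ge2^{(\rho-1)/k}\ge2^{cn}$. □

### 4.3 Proof of Theorem 4.2

For the lower bound, we apply Lemma 4.4 with $k=3$. Put $\rho=n-3$, and fix a perfect matching $\sigma$. For a set $I$ of three rows, call an ordered pair $(i,o)$ of distinct rows outside $I$ *open for $I$* if $\sigma'(i)=\sigma(o)$ for some $\sigma'\equiv_I\sigma$.

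For distinct rows $o,i_0,\dots,i_3$, take $S=\{i_0,\dots,i_3\}$ and $S'=\{\sigma(o)\}$. By Lemma 4.4, $(i_a,o)$ is open for $I_a$ for at most two of the four indices $a$. Averaging over the five rows, we find a set $I$, depending on $\sigma$, with at most $\rho(\rho-1)/2$ open pairs.

The number of matchings $\sigma'\equiv_I\sigma$ is at most the permanent of the $\rho\times\rho$ matrix with ones on the diagonal and at the open pairs, and zeros elsewhere. Its average row sum is at most $(\rho+1)/2$. For $1\le s\le n$, the inequality $e^x\le1+2x$ on $[0,1]$ gives
$$(s!)^{1/s}\le\frac se\exp\Bigl(\frac{1+\ln s}{s}\Bigr)\le\frac{s+2+2\ln n}{e}.$$
By Theorem 2.2 (a) and the inequality of arithmetic and geometric means, the permanent is at most
$$\Bigl(\frac{\rho+5+4\ln n}{2e}\Bigr)^\rho\le e^5n^4\,2^{-\rho}\rho!.$$

The relations $\equiv_I$ with $|I|=3$ have at most $(n^3/6)(n!/\rho!)\,m^3$ equivalence classes in total. Each of the $n!$ matchings lies in one that satisfies the above bound. Hence $1\le(e^5/6)\,n^7\,2^{3-n}m^3$, which implies $m\ge2^{n/3}/(6n^{7/3})$.

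For the upper bound, we use the network of [10, Section 4.1], with $U=[n]$. Its nodes are the subsets of $U'$. For $j\notin X$, an arc from $X$ to $X\cup\{j\}$ represents the edge between row $|X|+1$ and $j$. Add one arc from $\emptyset$ to $U'$ that represents no edge. The polytope of unit flows from $\emptyset$ to $U'$ is then mapped onto $\Pi(K_{n,n})$ by an integral linear map, and Proposition 2.5 applies. □

## 5 Linear systems and other matrix classes

In this section, $G$ is any simple bipartite graph with a perfect matching, $U=[n]$, and $d=|E|$. We show that the lower bound disappears for linear systems, for $P_0$-matrices and for symmetric matrices.

### 5.1 Linear systems and $P_0$-matrices

Let $E(w)$ be the set of edges incident to a node $w$. By the integrality of the bipartite perfect matching polytope, $\Pi(G)$ is the projection onto $x$ of the polytope
$$\sum_{ij\in E(w)}x_{ij}-h=0\quad(w\in U\cup U'),\qquad h+g-1=0,\qquad x,h,g\ge0. \tag{10}$$
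Write (10) as $A\hat x+b\ge0$, $\hat x\ge0$, with two opposite inequalities for each equation. This system has $O(d)$ nonzero coefficients, all equal to $\pm1$.

**Theorem 5.1.** *The linear system* (10) *is totally dual integral. Moreover, $\Pi(G)$ has a TDI formulation of order $O(d)$ with a $P_0$-matrix and a convex solution set.*

*Proof.* We first prove a rounding property. Let $c$ be integral, and let $y\ge0$ satisfy $A^\top y\le c$. We claim that there is an integral $y'\ge0$ with
$$A^\top y'\le c,\qquad b^\top y'\le b^\top y,\qquad\operatorname{supp}y'\subseteq\operatorname{supp}y. \tag{11}$$

Let $u_w$ and $t$ be the net multipliers that $y$ puts on the equations of (10). Then $b^\top y=-t$, and $A^\top y\le c$ reads
$$u_i+u_j\le c_{ij}\quad(ij\in E),\qquad t-\sum_wu_w\le c_h,\qquad t\le c_g.$$
Since $G$ is bipartite, the polytope
$$\{u'\mid\lfloor u\rfloor\le u'\le\lceil u\rceil,\ \ u'_i+u'_j\le c_{ij}\ (ij\in E)\}$$
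is integral. It contains $u$, and hence an integral point $u'$ with $\sum_wu'_w\ge\sum_wu_w$. The pair $(u',\lceil t\rceil)$ satisfies all the inequalities above. Rounding reverses no sign and keeps every zero. So the positive and negative parts of this pair give a vector $y'$ with (11). Applying this to an optimal dual solution shows that (10) is totally dual integral.

Next, let
$$M=\begin{bmatrix}O&O\\A&O\end{bmatrix},\qquad q=\begin{bmatrix}0\\b\end{bmatrix},$$
which is the embedding used in [17, Section 6]. The matrix $M$ is strictly triangular, and so it is a $P_0$-matrix. Since $A\hat x+b\ge0$ implies $A\hat x+b=0$, the solution set is the product of the polytope (10) and a nonnegative orthant.

Let $r=(r^1,r^2)$ be integral, with a solution pair $(z,(y^1,y^2))$. Then $A^\top y^2\le r^1$, $r^2\ge0$ and $(y^2)^\top r^2=0$. Apply (11) to $y^2$ with $c=r^1$. The vector $(0,y')$ is optimal for the second linear program in Theorem 2.3 (c), and $(y')^\top r^2=0$. Hence $(z,(0,y'))$ is a solution pair for $r$, and the LCP is TDI. □

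### 5.2 Symmetric matrices

**Theorem 5.2.** *$\Pi(G)$ has a TDI formulation of order $O(d^2)$ whose matrix is symmetric and totally unimodular.*

The solution set in this construction is not convex in general. We use this freedom to restrict some variables to two values.

**Lemma 5.3.** *Let $A$ be a totally unimodular $m_1\times m_2$ matrix, let $b$ be integral, and let $J\subseteq[m_2]$. The set*
$$X=\{x\ge0\mid Ax+b\ge0,\ \ x_j\in\{0,2\}\ (j\in J)\}$$
*has a TDI formulation of order $O(m_1+m_2)$ whose matrix is symmetric and totally unimodular.*

*Proof.* Let $I_J$ consist of the rows of the $m_2\times m_2$ identity matrix indexed by $J$, and define
$$\hat A=\begin{bmatrix}A&-I\\O&-I\\-I_J&O\end{bmatrix},\qquad M=\begin{bmatrix}O&\hat A^\top\\\hat A&O\end{bmatrix}.$$
The matrix $\hat A$ arises from $A$ by appending negated unit columns and then negated unit rows. Hence $\hat A$ and $M$ are totally unimodular. Choose $q$ so that the variables and their complementary expressions are as follows.

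| Variable | Complementary expression |
|---|---|
| $x$ | $A^\top u+I_J^\top(\mathbf 1-u'')$ |
| $x'$ | $-u-u'$ |
| $u$ | $Ax-x'+b$ |
| $u'$ | $-x'$ |
| $u''$ | $2\cdot\mathbf 1-x_J$ |

This LCP is TDI by Theorem 2.3 (b). Nonnegativity forces $x'=u=u'=0$. The remaining conditions are $x\ge0$, $Ax+b\ge0$ and, for $j\in J$,
$$x_j\le2,\qquad0\le u_j''\le1,\qquad x_j(1-u''_j)=u''_j(2-x_j)=0.$$
The last three conditions hold exactly when $(x_j,u''_j)$ is $(0,0)$ or $(2,1)$. Thus the solution set projects onto $X$. □

*Proof of Theorem 5.2.* We construct a network. It has a node $o_0$ with supply one, a node $o_n$ with demand one, and an arc $o_0\to o_n$. It also has $d$ copies of the following component, which share only $o_0$ and $o_n$.

A component contains nodes $o_1,\dots,o_{n-1}$, a copy of $U\cup U'$, and two nodes $p_{ij},p'_{ij}$ for each $ij\in E$. Each node of $U$ has supply two, and each node of $U'$ has demand two. Flow is conserved at the other nodes of the component. For every $ij\in E$ there are five arcs:

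- $i\to p_{ij}$ and $p'_{ij}\to j$, with flows $\beta_{ij},\beta'_{ij}\in\{0,2\}$;
- $p_{ij}\to p'_{ij}$, with flow $\gamma_{ij}\ge0$;
- $p_{ij}\to o_i$ and $o_{i-1}\to p'_{ij}$, with flows $x_{ij},x'_{ij}\in[0,1]$.

The network has $O(d^2)$ nodes and arcs, and its set of feasible flows has the form required in Lemma 5.3.

Conservation at $p_{ij}$ and $p'_{ij}$ gives
$$\beta_{ij}=\gamma_{ij}+x_{ij},\qquad\beta'_{ij}=\gamma_{ij}+x'_{ij}.$$
Hence $|\beta_{ij}-\beta'_{ij}|\le1$, which implies $\beta_{ij}=\beta'_{ij}$ and $x_{ij}=x'_{ij}$. The edges with $\beta_{ij}=2$ therefore form a perfect matching $\sigma$, and $x$ vanishes on all other edges. Conservation at $o_1,\dots,o_{n-1}$ shows that $x=\theta\chi^\sigma$, where $\theta$ is the flow entering the component from $o_0$. Conversely, every perfect matching $\sigma$ and every $\theta\in[0,1]$ can be realized in a component.

The sum of the vectors $x$ over the components is an integral linear function of the flow. It ranges over all vectors $\sum_{c=1}^d\theta_c\chi^{\sigma_c}$ with $\theta_c\ge0$ and $\sum_c\theta_c\le1$. The perfect matching polytope has dimension less than $d$, so by Carathéodory's theorem this set is $\Pi(G)$. □
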